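# LOCAL LINEAR ESTIMATION OF THE CONDITIONAL DISTRIBUTION FUNCTION FROM ADAPTED FUNCTIONAL DATA: SHARP ENTROPY-FREE UNIFORM RATES FOR $L^p$ SEMI-METRICS

Claude

*Autonomous unpublished manuscript*

We study the local linear estimator of a conditional distribution function when each functional covariate may depend on all earlier observations, and each response depends on the past only through its own covariate. Mixing and stationarity are not assumed. We require conditional small ball probabilities of average size at most $\phi_n$ and a non-degenerate local design matrix. For an $L^p$ semi-metric, a regressor of inner-product form and regular kernels, we prove uniform almost complete convergence with no entropy or compactness condition on the set of curves. If $m_n=n\phi_n/\ln n\to\infty$, the stochastic error is of order $(\ln m_n/m_n)^{1/2}$ for $1\le p\le2$ and $m_n^{-1/p}$ for $2<p<\infty$. When $\phi_n$ decays at least polynomially, the estimator attains both orders in the worst case, logarithms included. For a general semi-metric with a covering condition, the same theorem extends and sharpens the result of Hebchi and Chouaf. Conditional quantiles are treated as an application.

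*Keywords:* functional data, local linear estimator, conditional distribution, conditional quantile, martingale, small ball probability

*Classification:* 62G08, 62G20, 60G42

## 1. INTRODUCTION

The conditional distribution function $F^x$ of a response given a curve $x$ is the basis of prediction by quantiles and intervals; see Ferraty and Vieu [7]. Its functional local linear estimator follows the construction of Barrientos-Marin et al. [2], and was studied by Demongeot et al. [5] and Messaci et al. [15]. For independent, identically distributed data, Hebchi and Chouaf [8, Theorem 4.1] give the uniform rate

$$O(h_K^{b_1}+h_H^{b_2})+O_{a.co.}\left(\sqrt{\frac{\ln d_n}{n^{1-\gamma}\phi(h_K)}}\right).\tag{1}$$

Here $\gamma\in(0,1)$, $\phi$ is the small ball function, and $d_n$ balls of radius $O(\ln n/n)$ cover the set $S_{\mathcal F}$ of curves. The benchmark in this line of work, due to Ferraty et al. [6] for kernel estimators, is (1) with $\gamma=0$. The entropy $\ln d_n$ is a serious restriction. For a first-order Sobolev ball in $L^2$ it is at least of order $n/\ln n$, and the hypotheses of [8] then fail for every bandwidth.

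Entropy conditions also appear in the work on dependent curves. In the stationary ergodic framework of Laïb and Louani [10], the local linear estimator was studied by Ayad et al. [1], and Litimein et al. [13] obtained uniform rates through Kolmogorov's entropy. Matsuoka and Torrent [14] assume geometric mixing and $\ln d_n\asymp\ln n$. Their errors need not be martingale differences, so their model and ours are not nested. Delattre and Gaïffas [4] dispense with mixing for martingale errors, but at a single point and in finite dimension.

We remove independence and the entropy condition together, for $L^p$ semi-metrics and under conditions on the conditional laws of the covariates. We also determine the worst-case stochastic error. For instance, suppose that $n\phi_n=n^a$ with $0<a<1$, that the local design is non-degenerate and that the kernel is quadratic. Then this error has exact order

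$$\frac{\ln n}{\sqrt{n\phi_n}}\quad(1\le p\le2),\qquad\qquad\left(\frac{\ln n}{n\phi_n}\right)^{1/p}\quad(2<p<\infty).$$

In particular, the familiar order $\sqrt{\ln n/(n\phi_n)}$ is false in this generality, even in a Hilbert space. For an arbitrary semi-metric we keep a covering condition and obtain the benchmark rate for adapted data. This last case is elementary, and is included so that our theorem contains (1).

Several tools are borrowed from learning theory. Sequential covers, chaining and symmetrization are due to Rakhlin et al. [17]. Covers were built from mistake bounds by Zhang [20] and Ben-David et al. [3]. The use of gradient descent to prove martingale inequalities comes from Rakhlin and Sridharan [16]. For fixed samples, Ivanov et al. [9] give dimension-free VC bounds for $L^p$ balls with a margin, using Schoenberg's embedding when $p\le2$; Lemma 7.2 is a sequential counterpart. Li et al. [12] give related bounds for sparsely activated networks. The main new steps here are a chaining of tangent planes, which yields the exact logarithm for $p\le2$, and a feedback design showing that this logarithm is needed.

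Section 2 describes the model and Section 3 the assumptions. The main results are in Section 4. Section 5 treats quantiles, Section 6 gives an example, and the proofs are in the Appendix.

## 2. THE MODEL

Let $(\mathcal F,d)$ be a semi-metric space with closed balls $B(x,r)$. We observe pairs $(X_i,Y_i)\in\mathcal F\times\mathbb R$, $1\le i\le n$, adapted to a filtration $(\mathfrak F_i)$, such that

$$\mathbb P(Y_i\le y\mid\mathfrak F_{i-1},X_i)=F^{X_i}(y).\tag{2}$$

We suppose that $X_i$ has a regular conditional law $P_i$ given $\mathfrak F_{i-1}$. The model includes independent samples, functional autoregressions, and designs chosen in the light of earlier responses.

Let $\beta:\mathcal F^2\to\mathbb R$ be a known function and put $H_i(y)=H((y-Y_i)/h_H)$. The estimator $\hat F^x(y)$ is the intercept $a$ in

$$\min_{a,b}\sum_{i=1}^n\big(H_i(y)-a-b\beta(X_i,x)\big)^2K\big(d(x,X_i)/h_K\big).$$

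For $l=0,1,2$ let $g_l(x,z)=K(d(x,z)/h_K)\,(\beta(z,x)/h_K)^l$. Define two matrices, indexed by $k,l\in\{0,1\}$, by

$$M_{kl}(x)=\sum_{i=1}^ng_{k+l}(x,X_i),\qquad\Gamma_{kl}(x)=\frac1n\sum_{i=1}^n\int g_{k+l}(x,z)\,P_i(dz).$$

If $M(x)$ is invertible, then

$$\hat F^x(y)=\sum_iW_i(x)H_i(y),\qquad W_i(x)=(M^{-1})_{00}\,g_0(x,X_i)+(M^{-1})_{01}\,g_1(x,X_i).$$

Otherwise we set $\hat F^x=0$. The normal equations give

$$\sum_iW_i(x)=1,\qquad\sum_iW_i(x)\beta(X_i,x)=0.\tag{3}$$

## 3. ASSUMPTIONS

Let $S_{\mathcal F}\subset\mathcal F$, let $S_{\mathbb R}$ be a compact interval, and let $\phi_n,\lambda_n\in(0,1]$ be non-random. Put $m_n=n\phi_n/\ln n$. The letters $c,C$ denote positive constants independent of $n$. Maps defined on $\mathcal F$ are assumed measurable.

**(A1)** One of the following cases holds. It determines a rate $\varepsilon_n$ and a radius $h_K^+$.

**(a)** For some $p\in[1,2]$ and some $v:\mathcal F\to L^p[0,1]$,
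$$d(x,z)=\|v(x)-v(z)\|_p,\qquad\beta(z,x)=\langle\theta(x),G(z)-G(x)\rangle,$$
where $G:\mathcal F\to\ell_2$ is 1-Lipschitz and $\|\theta(x)\|\le1$. We set $\varepsilon_n=(\ln m_n/m_n)^{1/2}$ and $h_K^+=(1+\varepsilon_n)h_K$.

**(b)** The same holds with $2<p<\infty$. We set $\varepsilon_n=m_n^{-1/p}$ and $h_K^+=(1+\varepsilon_n)h_K$.

**(c)** The semi-metric is arbitrary and $S_{\mathcal F}\subset\bigcup_{k\le d_n}B(x_k,r_n)$ with $x_k\in S_{\mathcal F}$. For $x,x'\in S_{\mathcal F}$ and $z\in\mathcal F$,
$$|\beta(z,x)|\le d(x,z),\qquad|\beta(z,x)-\beta(z,x')|\le d(x,x').$$
We set $\varepsilon_n=(\ln(nd_n)/(n\phi_n))^{1/2}$ and $h_K^+=h_K+2r_n$, and require $r_n=O(\varepsilon_nh_K)$.

**(A2)** There are $b_1,b_2>0$ and numbers $a(x,y)$ such that, for $x\in S_{\mathcal F}$, $z\in B(x,h_K)$ and $y,y'$ in a fixed neighbourhood of $S_{\mathbb R}$,
$$|F^z(y)-F^x(y)-a(x,y)\beta(z,x)|\le Cd(x,z)^{b_1},\qquad|F^z(y)-F^z(y')|\le C|y-y'|^{b_2}.$$

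**(A3)** $K$ is non-negative and Lipschitz on $[0,\infty)$, and vanishes on $[1,\infty)$. In case (a), its restriction to $[0,1]$ has a Lipschitz derivative. $H$ is the distribution function of a probability on $[-1,1]$.

**(A4)** Outside events whose probabilities are summable in $n$, for all $x\in S_{\mathcal F}$,
$$\frac1n\sum_{i=1}^nP_i\big(B(x,h_K^+)\big)\le\phi_n,\qquad\Gamma(x)\succeq\lambda_n\phi_nI,\qquad\Gamma_{00}(x)\,(\Gamma(x)^{-1})_{00}\le C.$$

**(A5)** $h_K\to0$, $h_H\to0$, $m_n\to\infty$ and $\varepsilon_n/\lambda_n\to0$.

Case (a) includes the $L^2$ distances between curves, between their derivatives and between fixed projections, with $\beta(z,x)=\langle\theta,v(z)-v(x)\rangle$. In cases (a) and (b), $S_{\mathcal F}$ need not be totally bounded. Multiplying $\beta$ by a constant leaves the estimator unchanged, so the constants 1 in (A1) are a normalization.

With $a(x,y)=0$, (A2) is the usual Hölder condition. The quadratic and triangular kernels satisfy (A3). We call the design *non-degenerate* if $\lambda_n$ can be taken constant; the third inequality in (A4) then follows from the first two. Allowing $\lambda_n\to0$ is useful for Gaussian curves.

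## 4. ASYMPTOTIC RESULTS

We write $U_n=O(a_n)+O_{a.co.}(a_n')$ if $\sum_n\mathbb P(|U_n|>C(a_n+a_n'))<\infty$ for some $C$, using outer probability if necessary. Put

$$N(x)=\#\{i:d(x,X_i)<h_K\},\qquad\bar H_i(y)=\mathbb E[H_i(y)\mid\mathfrak F_{i-1},X_i].$$

**Theorem 4.1.** Under (2) and (A1)–(A5),
$$\sup_{x\in S_{\mathcal F}}\sup_{y\in S_{\mathbb R}}|\hat F^x(y)-F^x(y)|=O(h_K^{b_1}+h_H^{b_2})+O_{a.co.}(\varepsilon_n/\lambda_n).$$
This remains true if the space, the set $S_{\mathcal F}$ and the law of the sample change with $n$, provided that $p$ and the constants in the assumptions do not.

The theorem follows by inserting the four statements below, which are made under the same assumptions, into the identity

$$\hat F^x(y)-F^x(y)=\sum_iW_i(x)\big(\bar H_i(y)-F^x(y)\big)+\sum_{l=0}^1(M^{-1})_{0l}\sum_ig_l(x,X_i)\big(H_i(y)-\bar H_i(y)\big).$$

**Lemma 4.2.** We have
$$\sup_{x\in S_{\mathcal F}}N(x)=O_{a.co.}(n\phi_n),\qquad\sup_{x\in S_{\mathcal F}}\|M(x)-n\Gamma(x)\|=O_{a.co.}(\varepsilon_nn\phi_n).$$

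**Corollary 4.3.** Outside events with summable probabilities, for all $x\in S_{\mathcal F}$, the matrix $M(x)$ is invertible, $\|M(x)^{-1}\|\le2/(\lambda_nn\phi_n)$ and $\sum_i|W_i(x)|\le C$.

**Lemma 4.4.** If $x\in S_{\mathcal F}$, $y\in S_{\mathbb R}$, $M(x)$ is invertible and $n$ is large, then
$$\Big|\sum_iW_i(x)\big(\bar H_i(y)-F^x(y)\big)\Big|\le C(h_K^{b_1}+h_H^{b_2})\sum_i|W_i(x)|.$$

**Lemma 4.5.** For $l=0,1$,
$$\sup_{x\in S_{\mathcal F}}\sup_{y\in S_{\mathbb R}}\Big|\sum_ig_l(x,X_i)\big(H_i(y)-\bar H_i(y)\big)\Big|=O_{a.co.}(\varepsilon_nn\phi_n).$$

For non-degenerate designs, the rates in cases (a) and (b) cannot be improved.

**Theorem 4.6.** Let $1\le p<\infty$. Assume (A3), $K(t)\ge c(1-t)$ on $[0,1]$, $h_K,h_H\to0$, $m_n\to\infty$, and $\phi_n\le n^{-\gamma}$ for some $\gamma\in(0,1)$. Then there are models, one for each large $n$, which satisfy (2), (A1)(a) or (b) with this $p$, (A2), and (A4) with constant $\lambda_n$, and for which
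$$\mathbb P\Big(\sup_{x\in S_{\mathcal F}}|\hat F^x(0)-F^x(0)|\ge c\,\varepsilon_n\Big)\to1.$$
In these models $F^x$ does not depend on $x$, and the bias term at $y=0$ vanishes. For $p>2$ the design is non-random.

Theorem 4.6 concerns the local linear estimator and is not a bound over all estimators. Its proof also shows that there is no analogue of case (b) for the supremum norm.

**Remark 4.7.** Case (c) contains Theorem 4.1 of [8]. We read the hypotheses (H1)–(H7) of that paper as they are used in its proofs. Thus (H2) holds near $S_{\mathcal F}\times S_{\mathbb R}$, $\beta$ is Lipschitz in the centre $x$, and $H'$ is a compactly supported density. Also, (H6) supplies the uniform bound written there as $Q_1=O(1)$, which means $\det\Gamma(x)\ge c\phi(h_K)^2$.

The centres of the covering can be moved into $S_{\mathcal F}$ by doubling $r_n$. Hypothesis (H7) gives $\ln n=O(\ln d_n)$ and $\ln d_n=o(n\phi(h_K))$, so $r_n=o(\phi(h_K))$. Since $\phi'<C$, (A4) holds with $\phi_n\asymp\phi(h_K)$ and constant $\lambda_n$. If $\phi(0+)=0$, then $\phi(h_K)\le Ch_K$ and $r_n/h_K=O(\varepsilon_n^2)$. If $\phi(0+)>0$, then $S_{\mathcal F}$ is finite up to distance zero and we may take $r_n=0$. We obtain (1) with $\gamma=0$.

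## 5. APPLICATION: CONDITIONAL QUANTILE ESTIMATION

Fix $\alpha\in(0,1)$. Let $t_\alpha(x)$ be the $\alpha$-quantile of $F^x$, and put
$$\hat t_\alpha(x)=\inf\{y\in S_{\mathbb R}:\hat F^x(y)\ge\alpha\}.$$

**(A6)** There are $j\ge1$ and $s_0>0$ such that, for $x\in S_{\mathcal F}$ and $|s|\le s_0$, we have $t_\alpha(x)+s\in S_{\mathbb R}$ and $|F^x(t_\alpha(x)+s)-\alpha|\ge c|s|^j$.

**Corollary 5.1.** Under (2) and (A1)–(A6),
$$\sup_{x\in S_{\mathcal F}}|\hat t_\alpha(x)-t_\alpha(x)|=O_{a.co.}\Big(\big(h_K^{b_1}+h_H^{b_2}+\varepsilon_n/\lambda_n\big)^{1/j}\Big).$$

## 6. AN EXAMPLE: BROWNIAN CURVES WITH FEEDBACK

Let $\mathcal F=L^2[0,1]$ and $S_{\mathcal F}=\{x:x(0)=0,\ \int x'^2\le1\}$. Suppose that
$$X_i=B_i+D_i,$$
where $B_i$ is a Brownian motion independent of $\mathfrak F_{i-1}$, and $D_i\in S_{\mathcal F}$ is any $\mathfrak F_{i-1}$-measurable drift. Assume (2) and (A2).

Take $K(t)=(1-t^2)_+$ and $\beta(z,x)=\langle z-x,e\rangle$, where $e$ is the first eigenfunction of the Brownian covariance. Let $H$ be as in (A3), $h_H\to0$, and $h=h_K=a/\sqrt{\ln n}$ with $a^2>1/8$.

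Put $\phi(t)=\mathbb P(\|B_1\|\le t)$. We use three classical facts (see [11]):

- $\ln\phi(t)\sim-1/(8t^2)$ as $t\to0$;
- $\ln\phi$ is concave;
- $e^{-2}\phi(t)\le P_i(B(x,t))\le\phi(t)$ for $x\in S_{\mathcal F}$, by the Cameron–Martin formula and Anderson's inequality.

By concavity,
$$\ln\phi((1+h^2)h)-\ln\phi((1-h^2)h)\le8h^2|\ln\phi(h/2)|=O(1).$$
Take $\phi_n=\phi((1+h^2)h)\asymp\phi(h)$. Then $\varepsilon_n$ decays polynomially in $n$, so $\varepsilon_n\le h^2$ eventually and the first part of (A4) holds.

Write $X_i-x=Te+Z$ with $Z\perp e$. Under $P_i$, the variables $T$ and $Z$ are independent, and the density of $T$ lies between two positive constants on $[-1,1]$. Replacing this density by 1 turns $\Gamma(x)$ into a matrix $\Delta$ which is diagonal by symmetry, and $c\Delta\preceq\Gamma(x)\preceq C\Delta$. This gives the third part of (A4).

If $\|Z\|\le(1-h^2)h$ and $|T|\le h^2/2$, the kernel weight is at least $h^2$. The condition on $Z$ has probability at least $c\phi_n$. Hence $\Delta_{00}\ge\Delta_{11}\ge ch^6\phi_n$, and we may take $\lambda_n=ch^6$. Theorem 4.1 gives
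$$\sup_{x\in S_{\mathcal F}}\sup_{y\in S_{\mathbb R}}|\hat F^x(y)-F^x(y)|=O(h_K^{b_1}+h_H^{b_2})+O_{a.co.}\left(\frac{(\ln n)^4}{\sqrt{n\phi(h_K)}}\right).$$

The entropy of $S_{\mathcal F}$ at radius $r$ is of order $1/r$. Hypothesis (H7) of [8] therefore fails here even when $D_i=0$.

## 7. APPENDIX

Throughout, $n$ is large, $\varepsilon=\varepsilon_n$ and $q=\max(2,p)$. The exponent conjugate to $s$ is denoted by $s'$. The definitions give $n^{-1/2}\le\varepsilon\le1/4$ and $\varepsilon^2n\phi_n\ge\ln n$, as well as

$$\varepsilon^{-2}\ln(1/\varepsilon)\ln n\le n\phi_n\ \text{ in case (a)},\qquad\varepsilon^{-p}\ln n=n\phi_n\ \text{ in case (b)}.\tag{4}$$

### 7.1. Predictors

A *predictor* is a sequence of measurable functions $\pi_i(z_1,\dots,z_i)$, $i\le n$. All families of predictors below are non-random.

**Lemma 7.1.** Let $1<s<\infty$ and $0<\delta\le1$. There is a family of at most $\exp(C\delta^{-\max(2,s)}\ln(n/\delta))$ predictors with the following property. For all $w$ in the unit ball of $L^s(\nu)$ and $\psi_1,\dots,\psi_n$ in the unit ball of $L^{s'}(\nu)$, some member satisfies
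$$|\pi_i(\psi_1,\dots,\psi_i)-\langle w,\psi_i\rangle|\le\delta\quad\text{for all }i.$$
The constant depends only on $s$.

*Proof.* Put $\kappa=\min(2,s')$ and $V(a)=\|a\|_{s'}^\kappa$. The uniform smoothness inequality for $L^{s'}$ (see [19]) states that
$$V(a+b)\le V(a)+\langle V'(a),b\rangle+C_0\|b\|_{s'}^\kappa,$$
where $C_0$ depends only on $s$. Let $\eta=(\delta/(2C_0))^{1/(\kappa-1)}$.

A predictor is specified by at most $T=\lceil2/(\eta\delta)\rceil$ correction times, each carrying a sign and a value in $\delta\mathbb Z\cap[-1,1]$. It keeps a state $a$, initially 0. At an ordinary time it outputs $\langle V'(a),\psi_i\rangle$. At a correction time it outputs the stored value and replaces $a$ by $a\pm\eta\psi_i$, with the stored sign. There are at most $(7n/\delta)^T$ such predictors, and $T\le C\delta^{-\max(2,s)}$.

Given $w$ and the $\psi_i$, make a correction whenever $|\langle w-V'(a),\psi_i\rangle|>\delta$. Use the sign of this pairing and a value within $\delta$ of $\langle w,\psi_i\rangle$. Each correction decreases $V(a)-\langle w,a\rangle$ by at least $\eta\delta-C_0\eta^\kappa=\eta\delta/2$. This quantity starts at 0 and is at least $\|a\|^\kappa-\|a\|\ge-1$. So there are at most $T$ corrections. □

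Given $h>0$ and $x,z_1,\dots,z_n\in\mathcal F$, put
$$s_i=(1-d(x,z_i)/h)_+,\qquad t_i=\beta(z_i,x)/h,\qquad\zeta_i=(s_i,t_i).$$
Call $i$ *active* if $s_i>0$. In that case $\zeta_i\in\Pi=[0,1]\times[-1,1]$.

**Lemma 7.2.** In cases (a) and (b), for $h>0$ and $0<\delta\le1$, there is a family of at most $\exp(C\delta^{-q}\ln(n/\delta))$ predictors $(\hat s_i,\hat t_i)$ with values in $\Pi$ and the following property. For all $x,z_1,\dots,z_n$, some member satisfies $|\hat s_i-s_i|\le\delta$ for all $i$, and $|\hat t_i-t_i|\le\delta$ for all active $i$.

*Proof.* Rescale so that $h=1$. It suffices to reach accuracy $C\delta$, and outputs can be projected onto $\Pi$ at the end. If no index is active, the zero predictor works.

Otherwise let $j$ be the first active index. We include $j$ in the description of the predictor, which costs a factor $n$. If $i<j$ or $d(z_i,z_j)\ge2$, then $i$ is inactive and we output 0. Consider the remaining $i$. We have
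$$t_i=\beta(z_j,x)+\langle\theta(x),G(z_i)-G(z_j)\rangle,\tag{5}$$
so Lemma 7.1 with $s=2$ handles $t_i$.

*Case (a).* By Schoenberg's theorem [18], $(L^p,\|\cdot\|_p^{1/2})$ embeds isometrically in a Hilbert space for $1\le p\le2$. Thus $d(x,z)=\|\Phi(x)-\Phi(z)\|^2$ for a Hilbert-valued map $\Phi$, which we translate so that $\Phi(z_j)=0$. Expanding the square and using (5), we obtain
$$(1-d(x,z_i),\,t_i)=A_iw,\qquad w=\tfrac13\big(1,\|\Phi(x)\|^2,\Phi(x),\beta(z_j,x),\theta(x)\big).\tag{6}$$
Here $\|w\|\le1$, and $A_i$ is a linear map into $\mathbb R^2$ which depends only on $z_j,z_i$ and has norm at most $C$. Lemma 7.1 with $s=2$ concludes this case. For later use, set $A_i=0$ at the discarded indices.

*Case (b).* Write $a^*=|a|^{p-2}a$ and $Q(\alpha,b)=(\alpha-b)^*-\alpha^*+b^*$. For real $a,b$,
$$|a-b|^p=|a|^p+|b|^p-p\,ab^*+p\int_0^aQ(\alpha,b)\,d\alpha.\tag{7}$$
By the mean value theorem, $|Q|\le C|\alpha||b|^{p-2}$ if $|\alpha|\le|b|$, and $|Q|\le C|b||\alpha|^{p-2}$ if $|\alpha|>|b|$.

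Let $u=v(x)-v(z_j)$ and $v_i=v(z_i)-v(z_j)$, so that $\|u\|_p<1$ and $\|v_i\|_p<2$. On $[0,1]\times\mathbb R$ take the measure $d\nu=|\alpha|^{p-1}d\omega\,d\alpha$. Let $I_u(\omega,\alpha)$ equal $\operatorname{sign}\alpha$ when $\alpha$ lies between 0 and $u(\omega)$, and 0 otherwise. Then $\int|I_u|^sd\nu=\|u\|_p^p/p\le1$ for every $s>1$.

Split $Q(\alpha,v_i(\omega))|\alpha|^{1-p}$ into its part $\Psi_{i1}$ on $\{|\alpha|\le|v_i(\omega)|\}$ and the rest $\Psi_{i2}$. On their supports, $|\Psi_{i1}|\le C|v_i/\alpha|^{p-2}$ and $|\Psi_{i2}|\le C|v_i/\alpha|$. Since $(p-2)p'<p<2p$, integration in $\alpha$ gives
$$\int|\Psi_{i1}|^{p'}d\nu+\int|\Psi_{i2}|^{2p}d\nu\le C\|v_i\|_p^p\le C.$$
By (7),
$$d(x,z_i)^p=\|u\|_p^p+\|v_i\|_p^p-p\int uv_i^*\,d\omega+p\int I_u\Psi_{i1}\,d\nu+p\int I_u\Psi_{i2}\,d\nu.$$

The first term is a single number in $[0,1]$, which we round and store. The second is known at time $i$. Lemma 7.1 applies to the last three terms, with $s=p$, $p$ and $(2p)'$ respectively. Hence $\min(d(x,z_i),1)^p$ can be predicted within $\delta$ by a family of log-cardinality at most $C\delta^{-p}\ln(n/\delta)$. By scaling, the same holds for $\min(2^ld(x,z_i),1)^p$ for each $l\ge0$, with its own first active index.

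Finally, $\rho(t)=(t^{1/p}-1/2)_+$ is Lipschitz on $[0,1]$, and a telescoping sum gives
$$\min(d,1)=\sum_{l\ge0}2^{-l}\rho\big(\min(2^ld,1)^p\big).$$
Predict the $l$-th argument within $\delta2^{l/2}$ if this number is below 1, and by 0 otherwise. The total error is at most $C\delta\sum_l2^{-l/2}$. The total log-cardinality is at most $C\delta^{-p}\ln(n/\delta)\sum_l2^{-lp/2}$. □

### 7.2. A uniform martingale inequality

Let $\xi_1,\dots,\xi_n$ be martingale differences for a filtration $(\mathcal G_i)$, with $|\xi_i|\le1$. A sequence is *predictable* if its $i$-th term is $\mathcal G_{i-1}$-measurable. For predictable $\alpha_i$ and constants $\mu,L>0$, Hoeffding's lemma and Markov's inequality give

$$\mathbb P\Big(\Big|\sum_i\xi_i\alpha_i\Big|>\frac\mu2\sum_i\alpha_i^2+\frac L\mu\Big)\le2e^{-L}.\tag{8}$$

**Lemma 7.3.** Let $D_i(w)=\langle w,a_i\rangle+e_i$ be affine functions on a separable Hilbert space, with predictable coefficients. Let $c_i\ge0$ be predictable, and let $\delta,\eta,L>0$. With probability at least $1-2e^{-L}$ the following holds. Whenever $\|w\|\le1$, and $\|a_i\|\le c_i$ and $|D_i(w)|\le\delta c_i$ for all $i$, we have
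$$\Big|\sum_i\xi_iD_i(w)\Big|\le\eta\sum_ic_i^2+\frac{1+\delta^2L}\eta.$$

*Proof.* Start from $\tilde w_1=0$. Let $w_i$ be the projection of $\tilde w_i$ onto the closed convex set $\{|D_i|\le\delta c_i\}$, or $w_i=\tilde w_i$ if this set is empty. Put $\tilde w_{i+1}=w_i+\eta\xi_ia_i$. The sequence $w_i$ is predictable.

A vector $w$ as in the statement lies in all these convex sets, so
$$\|\tilde w_{i+1}-w\|^2\le\|\tilde w_i-w\|^2-2\eta\xi_i\langle w-w_i,a_i\rangle+\eta^2c_i^2.$$
Summation gives
$$\sum_i\xi_iD_i(w)\le\sum_i\xi_iD_i(w_i)+\frac1{2\eta}+\frac\eta2\sum_ic_i^2.$$
Let $\alpha_i$ be $D_i(w_i)$ truncated to $[-\delta c_i,\delta c_i]$. The truncation has no effect if some $w$ as above exists. By the one-sided form of (8) with $\mu=\eta/\delta^2$, we have $\sum\xi_i\alpha_i\le\frac\eta2\sum c_i^2+\delta^2L/\eta$ outside an event of probability $e^{-L}$. Repeat the argument with $-\xi_i$. □

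**Proposition 7.4.** Assume (A1), (A3), $m_n\to\infty$ and $\varepsilon_n\to0$. Let $Z_i\in\mathcal F$ be predictable, and put $N_Z(x)=\#\{i:d(x,Z_i)<h_K\}$. For every $A>0$ there is a constant $C$ such that, with probability at least $1-n^{-A}$,
$$\Big|\sum_i\xi_ig_l(x,Z_i)\Big|\le C\varepsilon\big(N_Z(x)+n\phi_n\big)\quad\text{for all }x\in S_{\mathcal F},\ l=0,1,2.$$

*Proof.* Fix $l$, take $h=h_K$ and $z_i=Z_i$, and let $f(s,t)=K(1-s)t^l$ on $\Pi$. This function is Lipschitz and $f(0,t)=0$. We have $g_l(x,Z_i)=f(\zeta_i)$ at active indices, and $g_l(x,Z_i)=0$ at the others.

In cases (a) and (b), let $k_*=\lceil\log_2(1/\varepsilon)\rceil$. For $0\le k\le k_*$, Lemma 7.2 gives a family $\mathcal P_k$ with accuracy $2^{-k}$ and $\ln|\mathcal P_k|\le C2^{kq}\ln n$. Each fixed member produces a predictable sequence. Given $x$ and the outcome, let $\hat\zeta^k=(\hat s^k,\hat t^k)$ be a member with that accuracy.

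*Case (a).* Here $\nabla f$ is Lipschitz on $\Pi$. Put $\chi_i^k=\mathbb 1\{\hat s_i^k>3\cdot2^{-k}\}$. Then
$$\chi_i^k=1\Rightarrow s_i>2\cdot2^{-k},\qquad\chi_i^k=0\Rightarrow s_i\le4\cdot2^{-k}.$$
So $\chi_i^k$ vanishes at inactive indices and is non-decreasing in $k$. Also $\chi_i^0=0$. With $A_i$ as in (6), define the affine functions
$$T_i^k(w)=\chi_i^k\big[f(\hat\zeta_i^k)+\nabla f(\hat\zeta_i^k)\cdot(A_iw-\hat\zeta_i^k)\big],\qquad D_i^k=T_i^k-T_i^{k-1}.$$

Let $w$ be the vector in (6), so that $A_iw=\zeta_i$ at active indices. There are three possibilities.

- If $\chi_i^k=0$, then $D_i^k\equiv0$.
- If $\chi_i^{k-1}=\chi_i^k=1$, both tangent planes are within $C4^{-k}$ of $f$ at $\zeta_i$. Hence $|D_i^k(w)|\le C4^{-k}$. Moreover $\|\nabla D_i^k\|\le C2^{-k}$.
- If $\chi_i^{k-1}=0$ and $\chi_i^k=1$, then $s_i\le8\cdot2^{-k}$, so $|f(\zeta_i)|\le C2^{-k}$. Hence $|D_i^k(w)|\le C2^{-k}$. Moreover $\|\nabla D_i^k\|\le C$.

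Thus the conditions of Lemma 7.3 hold with $\delta=2^{-k}$ and
$$c_i^k=C\big(|\chi_i^k-\chi_i^{k-1}|+2^{-k}\chi_i^k\big).$$
The third possibility occurs at most once for each $i$, and therefore
$$\sum_{k=1}^{k_*}\sum_i(c_i^k)^2\le CN_Z(x).$$

For a fixed index $j$ and fixed members of $\mathcal P_{k-1}$ and $\mathcal P_k$, both $D_i^k$ and $c_i^k$ are predictable. Apply Lemma 7.3 to every such choice, with $\eta=\varepsilon$ and $L=C_14^k\ln n$. For $C_1$ large, the exceptional probabilities add up to at most $n^{-A}/3$.

We have $T_i^0=0$ and $|g_l(x,Z_i)-T_i^{k_*}(w)|\le C\varepsilon\mathbb 1\{s_i>0\}$. Summing over $k$ therefore gives
$$\Big|\sum_i\xi_ig_l(x,Z_i)\Big|\le C\varepsilon N_Z(x)+C\varepsilon^{-1}k_*\ln n.$$
By (4), the last term is at most $C\varepsilon n\phi_n$.

*Case (b).* Put $f_i^k=f((\hat s_i^k-2^{-k})_+,\hat t_i^k)$. Then $f_i^0=0$ and
$$|f_i^k-g_l(x,Z_i)|\le C2^{-k}\mathbb 1\{s_i>0\}.$$
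For every pair in $\mathcal P_{k-1}\times\mathcal P_k$, apply (8) to $\alpha_i=f_i^k-f_i^{k-1}$, with
$$\mu=2^k(2^k\varepsilon)^{p/2},\qquad L=C_12^{kp}\ln n=C_1(2^k\varepsilon)^pn\phi_n.$$
Outside an event of probability $n^{-A}/3$, we obtain for all $x$ and $k$
$$\Big|\sum_i\xi_i(f_i^k-f_i^{k-1})\Big|\le C2^{-k}(2^k\varepsilon)^{p/2}\big(N_Z(x)+n\phi_n\big).$$
Since $p>2$, the coefficients grow geometrically, and their sum over $k\le k_*$ is at most $C\varepsilon$. The remainder at level $k_*$ is at most $C\varepsilon N_Z(x)$.

*Case (c).* If $d(x,x_k)\le r_n$, let $(\hat s_i,\hat t_i)$ be the value of $\zeta_i$ for the centre $x_k$, projected onto $\Pi$. Then $\alpha_i=f((\hat s_i-r_n/h)_+,\hat t_i)$ satisfies
$$|\alpha_i-g_l(x,Z_i)|\le C\varepsilon\mathbb 1\{s_i>0\},\qquad\sum_i\alpha_i^2\le CN_Z(x).$$
Apply (8) to the $d_n$ centres, with $\mu=\varepsilon$ and $L=C_1\ln(nd_n)=C_1\varepsilon^2n\phi_n$. □

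### 7.3. Proofs of the results of Sections 4 and 5

**Proof of Lemma 4.2.** Enlarge the probability space as follows. Given $\mathfrak F_n$, let $X_1',\dots,X_n'$ be independent with laws $P_1,\dots,P_n$. Let $\sigma_i$ be independent uniform signs, independent of everything else. Put $(Z_i,Z_i')=(X_i,X_i')$ if $\sigma_i=1$, and $(Z_i,Z_i')=(X_i',X_i)$ otherwise.

Given $\mathfrak F_{i-1}$ and $(X_j',\sigma_j)_{j<i}$, the pair $(X_i,X_i')$ has law $P_i\otimes P_i$. Hence $\sigma_i$ is independent of
$$\mathcal G_{i-1}=\sigma\big(\mathfrak F_{i-1},(X_j',\sigma_j)_{j<i},Z_i,Z_i'\big).$$
Let $N'(x)=\#\{i:d(x,X_i')\le h_K^+\}$. Apply Proposition 7.4 with $\xi_i=\sigma_i$ to $(Z_i)$ and to $(Z_i')$. With probability at least $1-2n^{-2}$, for all $x$ and $l$,
$$\Big|\sum_i\big(g_l(x,X_i)-g_l(x,X_i')\big)\Big|\le C\varepsilon\big(N(x)+N'(x)+n\phi_n\big).\tag{9}$$

We next compare $N$ with $N'$. For sequences of length $2n$ there is a family of at most $\exp(Cn\phi_n)$ predictors with values in $\{0,1\}$ such that, for each $x\in S_{\mathcal F}$ and each sequence, some member satisfies
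$$\mathbb 1\{d(x,z_i)<h_K\}\le\pi_i\le\mathbb 1\{d(x,z_i)\le h_K^+\}.$$
In cases (a) and (b), use Lemma 7.2 with $h=h_K^+$ and $\delta=\varepsilon/5$, and take $\pi_i=\mathbb 1\{\hat s_i>\varepsilon/4\}$. This works because $d(x,z_i)<h_K$ implies $s_i\ge\varepsilon/2$, and the size bound follows from (4). In case (c), take $\pi_i=\mathbb 1\{d(x_k,z_i)\le h_K+r_n\}$.

Run a fixed member on $Z_1,Z_1',\dots,Z_n,Z_n'$. Let $\rho_i$ and $\rho_i'$ be the outputs attached to $X_i$ and $X_i'$. Then $\rho_i-\rho_i'$ is $\sigma_i$ times a predictable variable, and $(\rho_i-\rho_i')^2\le\rho_i+\rho_i'$. By (8) with $\mu=1$, we have $\sum\rho_i\le3\sum\rho_i'+2L$ with probability at least $1-2e^{-L}$. A union bound with $L=C_1n\phi_n$ shows that, with probability at least $1-n^{-2}$,
$$N(x)\le3N'(x)+Cn\phi_n\quad\text{for all }x\in S_{\mathcal F}.\tag{10}$$

Let $E$ be the intersection of the events giving (9) and (10). By Markov's inequality, $\mathbb P(E\mid\mathfrak F_n)>1/2$ outside an event of probability at most $6n^{-2}$. Fix data for which this inequality and (A4) hold, and fix any $x\in S_{\mathcal F}$.

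Conditionally on the data, $N'(x)$ has mean at most $n\phi_n$. The sums $\sum_ig_l(x,X_i')$ have variances at most $Cn\phi_n$, and their means are the entries of $n\Gamma(x)$. So, with conditional probability at least $1/2$, we have $N'(x)\le Cn\phi_n$ and the three sums are within $C\sqrt{n\phi_n}\le C\varepsilon n\phi_n$ of their means.

This event meets $E$. At a common point, (9) and (10) give $N(x)\le Cn\phi_n$ and $\|M(x)-n\Gamma(x)\|\le C\varepsilon n\phi_n$. These inequalities involve only the data, and $x$ was arbitrary. □

**Proof of Corollary 4.3.** By Lemma 4.2, (A4) and $\varepsilon_n=o(\lambda_n)$, we have $\frac n2\Gamma\preceq M\preceq\frac{3n}2\Gamma$ on $S_{\mathcal F}$, outside events with summable probabilities. This bounds $M^{-1}$. Let $\mathbf m$ be the first column of $M^{-1}$. The Cauchy–Schwarz inequality with weights $g_0(x,X_i)$ gives
$$\Big(\sum_i|W_i|\Big)^2\le M_{00}\,\mathbf m^{\top}M\mathbf m=M_{00}(M^{-1})_{00}\le3\Gamma_{00}(\Gamma^{-1})_{00}\le C.\qquad\square$$

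**Proof of Lemma 4.4.** By (2) and Fubini's theorem,
$$\bar H_i(y)=\int F^{X_i}(y-th_H)\,dH(t).\tag{11}$$
If $W_i(x)\ne0$, then $X_i\in B(x,h_K)$, and (A2) yields
$$|\bar H_i(y)-F^x(y)-a(x,y)\beta(X_i,x)|\le C(h_K^{b_1}+h_H^{b_2}).$$
Multiply by $W_i(x)$, sum over $i$, and use (3). □

**Proof of Lemma 4.5.** Take $\mathcal G_{i-1}=\sigma(\mathfrak F_{i-1},X_i)$, $Z_i=X_i$ and $\xi_i(y)=H_i(y)-\bar H_i(y)$. Choose a grid of $O(n^{1/b_2})$ points in $S_{\mathbb R}$, containing the end points and with mesh at most $n^{-1/b_2}$. Proposition 7.4 with $A=2+1/b_2$, together with Lemma 4.2, proves the bound on the grid.

Let $y'\le y\le y''$, where $y',y''$ are consecutive grid points. Both $H_i$ and $\bar H_i$ are non-decreasing, so
$$|\xi_i(y)-\xi_i(y')|\le\xi_i(y'')-\xi_i(y')+2\big(\bar H_i(y'')-\bar H_i(y')\big).$$
By (11) and (A2), the last term is at most $C/n$ when $X_i\in B(x,h_K)$. Since $|g_l|\le g_0$,
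$$\Big|\sum_ig_l(x,X_i)\big(\xi_i(y)-\xi_i(y')\big)\Big|\le\sum_ig_0(x,X_i)\big(\xi_i(y'')-\xi_i(y')\big)+C.$$
The bound on the grid controls the right-hand side. □

**Proof of Theorem 4.6.** By scaling the space we may take $h_K=1$. Every finite-dimensional Euclidean space embeds isometrically in $L^p$, through independent Gaussian variables. It therefore suffices to treat $p\ge2$.

*Common setting.* We work in a finite-dimensional $\ell_p$ space with basis $e_0,e_1,\dots$, and $\beta(z,x)$ is the $e_0$-coordinate of $z-x$. Every $x\in S_{\mathcal F}$ will have norm $1/4$ and zero $e_0$-coordinate.

The $Y_i$ are independent and uniform on $[-2,-1]\cup[1,2]$. Each $X_i$ is a function of $Y_1,\dots,Y_{i-1}$, so $P_i$ is a point mass and $n\Gamma=M$. Conditions (2) and (A2) hold. For $h_H<1$, the variables $\xi_i=H_i(0)-F^x(0)$ are independent and uniform on $\{\pm1/2\}$.

Place $\lceil n\phi_n/8\rceil$ observations at each of the two points $\pm e_0/4$. Their distance to every $x\in S_{\mathcal F}$ is $2^{1/p}/4\le1/2$. We shall add at most $n/2$ *test observations*, with zero $e_0$-coordinate, such that:

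(i) every ball $B(x,1+\varepsilon)$, $x\in S_{\mathcal F}$, contains at most $n\phi_n/2$ of them;

(ii) with probability tending to 1, some $x\in S_{\mathcal F}$ satisfies $\sum_{\rm test}g_0(x,X_i)\xi_i\ge c\varepsilon n\phi_n$.

Unused observations are placed far away. Then $M(x)$ is diagonal, with diagonal entries between $cn\phi_n$ and $Cn\phi_n$. So (A4) holds with constant $\lambda_n$, and
$$\hat F^x(0)-F^x(0)=M_{00}(x)^{-1}\sum_ig_0(x,X_i)\xi_i.$$
The contribution of the points $\pm e_0/4$ to the sum does not depend on $x$, and is $O_{\mathbb P}(\sqrt{n\phi_n})=o_{\mathbb P}(\varepsilon n\phi_n)$. Hence (i) and (ii) prove the theorem.

*The case $p>2$.* Put $\tau=\lceil(\gamma/2)\log_2n\rceil$, $R=\lfloor n/(2\tau)\rfloor$, $k=\lfloor c_0m_n\rfloor$ and $\eta=k^{-1/p}/4$. Let $S_{\mathcal F}$ consist of the points
$$x_I=\eta\sum_{j\in I}e_j,\qquad I\subset\{1,\dots,R\},\quad|I|=k.$$
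Observe each of $ae_1,\dots,ae_R$ exactly $\tau$ times, where $a>0$ solves $a^p+4^{-p}=(1+2\varepsilon)^p$.

If $j\notin I$, then $\|x_I-ae_j\|_p=1+2\varepsilon$. If $j\in I$, the $p$-th power of this distance is smaller by at least $a^p-(a-\eta)^p\ge c\eta$. Since $\eta\ge c_0^{-1/p}\varepsilon/4$, the distance is then at most $1-\varepsilon$, provided $c_0$ is small. For small $c_0$ we also have $k\tau\le n\phi_n/2$, which gives (i).

The number of points $ae_j$ at which all $\xi_i$ equal $1/2$ is binomial, with mean at least $cn^{1-\gamma/2}/\ln n$. As $k\le n^{1-\gamma}$, there are $k$ such points with probability tending to 1. The corresponding $x_I$ gives a sum of at least $c\varepsilon k\tau$, which proves (ii).

For the supremum norm, take $\eta=1/4$ and $a=9/8$. The two distances become $9/8$ and $7/8$. Then (A4) holds even with $h_K^+=1.1h_K$, while the error stays above a positive constant with probability tending to 1.

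*The case $p=2$.* Put
$$J=\Big\lfloor\frac\gamma8\log_2m_n\Big\rfloor,\qquad R_k=2^k\lceil n^{\gamma/4}\rceil,\qquad\tau_k=\Big\lfloor\frac{n\phi_n}{2J2^k}\Big\rfloor\qquad(0\le k\le J).$$
Then $\min_k\tau_k/\ln n\to\infty$. By the moderate deviation estimate for the binomial law, a sum of $\tau_k$ of the $\xi_i$ exceeds $c_1\sqrt{\tau_k\ln n}$ with probability $n^{-2c_1^2+o(1)}$, uniformly in $k$. Fix $c_1>0$ so that this probability is at least $n^{-\gamma/8}$.

Take a complete binary tree with root at depth 0 and leaves at depth $J$. Give each leaf a *pool* of $R_J$ basis vectors, different from $e_0$ and not shared with other leaves. Let $S_{\mathcal F}$ consist of all vectors obtained by choosing one basis vector at each leaf, summing, and multiplying by $2^{-J/2}/4$. This set is non-random.

We build the design from the leaves to the root. At a node of depth $k<J$, a *candidate* is a unit vector $u=(u'+u'')/\sqrt2$, with $u'$ in the pool of the left child and $u''$ in that of the right child. For each candidate, observe the point $a_ku$ exactly $\tau_k$ times, where $a_k\in[1/2,2]$ solves
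$$a_k^2-\tfrac7{16}2^{-k/2}a_k=\tfrac{15}{16}.$$
Call $u$ *good* if the sum of its $\xi_i$ exceeds $c_1\sqrt{\tau_k\ln n}$.

Now take the first $R_k=R_{k+1}/2$ vectors $u'$ of the left pool in turn. Match each with a vector $u''$ not yet used, choosing a good candidate whenever possible. The $R_k$ resulting candidates have disjoint supports and form the pool of the node.

The whole construction uses at most $R_J^2n\phi_n/2\le2n^{1-\gamma/4}\le n/2$ observations. At each matching step, at least $R_0$ partners are available, and their observations are independent of all earlier choices. So the step fails to find a good candidate with probability at most $\exp(-n^{\gamma/8})$. There are at most $n$ steps. With probability tending to 1, all pools above the leaves therefore consist of good candidates.

A candidate $u$ at depth $k$ is a normalized sum of $2^{J-k}$ basis vectors, one from each leaf below its node. For $x\in S_{\mathcal F}$, let $\kappa$ be the fraction of these vectors that occur in $x$. Then $\langle x,u\rangle=\kappa2^{-k/2}/4$, and so
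$$\|x-a_ku\|^2=1-\tfrac12a_k2^{-k/2}\big(\kappa-\tfrac78\big).\tag{12}$$

We have $2^{-k/2}\ge m_n^{-1/16}$ and $\varepsilon=o(m_n^{-1/16})$. By (12), candidates with $\kappa\le3/4$ therefore give points outside $B(x,1+\varepsilon)$. If $\kappa>3/4$, the corresponding fractions for $u'$ and $u''$ both exceed $1/2$. Within a pool the fractions sum to at most 1, because the supports are disjoint. So at most one candidate per node has $\kappa>3/4$. The ball thus contains at most $\sum_{k<J}2^k\tau_k\le n\phi_n/2$ test observations, which proves (i).

Finally, let $x$ be one quarter of a vector in the pool of the root. At each node above the leaves, the candidate used to build $x$ has $\kappa=1$ and is good, and all other candidates have weight zero. By (12), the weight of this candidate is at least $c2^{-k/2}$. Hence
$$\sum_{\rm test}g_0(x,X_i)\xi_i\ge c\sum_{k<J}2^k\,2^{-k/2}\sqrt{\tau_k\ln n}\ge c\sqrt{J\,n\phi_n\ln n}\ge c\,\varepsilon n\phi_n.$$
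This is (ii). □

**Proof of Corollary 5.1.** Let $\rho_n=h_K^{b_1}+h_H^{b_2}+\varepsilon_n/\lambda_n$. By Theorem 4.1, the uniform error is at most $C\rho_n$ outside events with summable probabilities. Put $s=(2C\rho_n/c)^{1/j}$, with $c$ from (A6), so that $s\le s_0$ for large $n$.

By continuity, $F^x(t_\alpha(x))=\alpha$. Then (A6) and the monotonicity of $F^x$ give $\hat F^x(t_\alpha(x)+s)>\alpha$, and $\hat F^x(y)<\alpha$ for all $y\in S_{\mathbb R}$ with $y\le t_\alpha(x)-s$. Hence $|\hat t_\alpha(x)-t_\alpha(x)|\le s$ for all $x\in S_{\mathcal F}$. □
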